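# Learning How to Explore in Combinatorial Optimization: The Optimal Regret to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent solves a combinatorial optimization problem in each of $N$ periods and observes only the random costs of the elements it uses. Its optimal regret is known to be $L\ln N+o(\ln N)$, where $L$ is the cost of a cheapest exploration plan that certifies the optimal solution. That plan must itself be learned, and the first-order theory does not say at what price. We determine the next term for Bernoulli costs with known ranges, for every combinatorial problem and almost every vector of means. Among policies with the usual uniform gap-dependent guarantee, the optimal regret is
$$L\ln N+(H-3L)\ln\ln N+o(\ln\ln N),$$
where $H$ is the value of a second covering problem, which certifies that the exploration plan is cheapest. For matroids, and hence for the classical bandit, the formula reduces to $L(\ln N-\frac52\ln\ln N)$. In general the second coefficient can be positive and arbitrarily large relative to $L$.

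## 1 Introduction

**Motivation.** Modaresi, Sauré and Vielma (2014), henceforth MSV, observed that known cost ranges allow an agent to certify the optimal solution by watching only a critical set of ground elements. They proposed to observe such a set through a cheapest cover by feasible solutions.

Their Example 4.7 exposes a circularity in this principle. Whether a cover is cheapest can depend on elements that the cover never observes. As a remedy, MSV sample every element at a fraction $\gamma$ of the main rate. A fixed $\gamma$ spoils the leading constant, and they note that sending $\gamma$ to zero inflates the lower-order terms.

Policies that attain the optimal leading constant are now available. They leave the price of this circularity undetermined, because it is hidden in the $o(\ln N)$ remainder.

**Main objectives and assumptions.** We seek the exact cost of learning how to explore. We take independent two-point costs whose means range over a continuum, and we place no restriction on the combinatorial problem. Our results are statistical, and we make no claim about running time.

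**Main contributions.**

i) **We identify the second-order coefficient and attain it.** We introduce a *Second-order Cover Problem* with value $H$. A single policy has regret at most $L\ln N+(H-3L+o(1))\ln\ln N$ at almost every instance (Theorem 4.3).

ii) **We prove the matching limit on performance.** A policy with the uniform guarantee that meets this bound almost everywhere cannot improve on it over a set of positive volume (Theorem 4.6). A policy that does not know the horizon pays at least $L\ln\ln N$ more.

iii) **We determine how often non-critical elements are needed.** Whenever they could hide a cheaper cover, an efficient policy observes them $\Theta(\ln\ln N)$ times in total. This never happens for matroids (Corollary 4.4), but it happens with four ground elements (Example 4.5).

To our knowledge, the optimal coefficient was not known even for two arms.

**The remainder of the paper.** Section 2 discusses earlier work. Section 3 gives the model and the first-order program, Section 4 the main results, and Section 5 their limitations. Proofs are in Appendices A and B.

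## 2 Literature Review

**First-order theory.** The bound of Lai and Robbins (1985) was extended to structured problems by Agrawal et al. (1989) and Graves and Lai (1997). Combes et al. (2015) specialized it to combinatorial problems. Combes et al. (2017), Degenne et al. (2020) and Van Parys and Golrezaei (2020) give policies that approach or attain it, and Cuvelier et al. (2021) compute it efficiently for several Gaussian problems. These works do not identify an optimal remainder.

**Second-order terms.** For classical bandits, Honda and Takemura (2015) prove an upper bound with a negative $\ln\ln N$ term. Garivier et al. (2019) prove a lower bound of the same order for policies with a uniform logarithmic guarantee. We adopt the regret form of their condition. These two results settle the order of the term but not its coefficient. Lai (1987) studies related refinements for Bayes risk.

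The closest work on learning how to explore is Jun and Zhang (2020). For finite hypothesis classes they attain the first-order bound up to a constant factor. They also construct a class in which an arm outside the optimal plan must be pulled $\Omega(\ln\ln N)$ times.

**Sequential testing and coding.** Lorden (1977) and Keener (1984) obtain higher-order optimality for tests among finitely many hypotheses. A cost of half a logarithm for each unknown parameter appears in Pollak (1978) and Rissanen (1986), and our lower bound adapts Rissanen's volume argument. Guessing an instance and then verifying the guess goes back to Kiefer and Sacks (1963); see Karnin (2016) for bandits.

## 3 Formulation and First-Order Theory

### 3.1 Problem formulation

**Model primitives.** Let $A$ be a finite ground set, and let $\mathcal S$ be a family of at least two subsets of $A$, called solutions, that covers $A$. In each period the cost of element $a$ takes one of two known values $l_a<u_a$. Costs are independent across elements and periods, with unknown mean vector $b\in\Theta:=\prod_a[l_a,u_a]$. The agent implements a solution, pays its total cost, and observes the cost of each of its elements.

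Write $x(D):=\sum_{a\in D}x_a$. Let $\|\cdot\|$ be the maximum norm, and $\|\cdot\|_D$ its restriction to $D$. Let $I_a(x,y)$ be the Kullback–Leibler divergence between the laws on $\{l_a,u_a\}$ with means $x$ and $y$. "Interior" and "almost every" refer to $\Theta$ and Lebesgue measure.

**Regret.** Let $\Delta^b_S:=b(S)-\min_{S'}b(S')$, and let $\Delta^b_{\min}$ be the smallest positive gap. Let $T(S)$ count implementations of $S$, and let $T=(T_a)$ count observations of elements. The regret of policy $\pi$ over $N$ periods is
$$R^\pi(b,N):=\sum_S\Delta_S^b\,\mathbb E_bT(S).$$
Policies may randomize and may depend on $N$. Those that do not depend on $N$ are *horizon-free*.

**Definition 3.1.** *A policy is uniformly logarithmic if there is a constant $C$ such that $R^\pi(b,N)\le C\ln N/\Delta^b_{\min}$ for all $N\ge2$ and all $b\in\Theta$ with a positive gap.*

UCB1, applied to rescaled costs with one arm per solution, has this property (Auer et al. 2002, Theorem 1). Some uniformity is necessary for the second-order question to have an answer; see Section 5.

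### 3.2 The first-order program

Let $b$ be interior, with a unique optimal solution $S^*$. Put $D_S:=S\setminus S^*$. Call $S\neq S^*$ a *rival* if $l(D_S)<b(S^*\setminus S)$. For a rival $S$, let
$$\mathcal A_S:=\{\lambda\text{ interior}:\ \lambda=b\text{ off }D_S,\ \ \lambda(D_S)\le b(S^*\setminus S)\}.$$
These are the alternatives that make $S$ at least as good as $S^*$. Define
$$J(w;b,\lambda):=\sum_{a\notin S^*}w_aI_a(b_a,\lambda_a),\qquad G_S(b,w):=\inf_{\lambda\in\mathcal A_S}J(w;b,\lambda).$$
For $y$ indexed by $\mathcal S\setminus\{S^*\}$ and $a\notin S^*$, put $(Wy)_a:=\sum_{S\ni a}y_S$. The Graves–Lai constant is
$$L(b):=\min\Big\{\sum_S\Delta^b_Sy_S:\ y\ge0,\ \ G_S(b,Wy)\ge1\text{ for all rivals }S\Big\}.\tag{1}$$
By Pinsker's inequality, $y_S=C/(\Delta_S^b)^2$ is feasible for a suitable $C$. Thus $L(b)\Delta^b_{\min}$ is bounded uniformly in $b$.

**Lemma 3.2.** *Let $S$ be a rival, let $w\ge0$ satisfy $G_S(b,w)>0$, and put $D^+:=\{a\in D_S:w_a>0\}$. There is a unique pair $(\mu,\eta)$ with $\eta>0$, $\mu=b$ off $D_S$, $\mu=l$ on $D_S\setminus D^+$, and*
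$$\mu(D_S)=b(S^*\setminus S),\qquad -w_a\,\partial_2I_a(b_a,\mu_a)=\eta\quad(a\in D^+).$$
*It depends smoothly on $(b,w)$ while $D^+$ is fixed, and $G_S(b,w)=\sum_{a\in D^+}w_aI_a(b_a,\mu_a)$. For $a\in D^+$ and $x\in(l_a,u_a)$,*
$$I_a(b_a,x)\ge I_a(b_a,\mu_a)+\frac{\eta}{w_a}(\mu_a-x)+\frac{(\mu_a-x)^2}{2(u_a-l_a)^2}.\tag{2}$$

Suppose all optimal solutions of (1) give the same vector $Wy$, and call it $w(b)$. We use the following objects.

- $\mathcal E$ is the set of solutions with positive weight in some optimal $y$.
- $X$ is the support of $w(b)$, and $U:=A\setminus(X\cup S^*)$ is the set of *unexplored* elements.
- $\mu^S(b)$ is the vector of Lemma 3.2 for $w=w(b)$. It is the hardest alternative in favor of $S$.
- $\mathcal T$ is the set of rivals with $G_S(b,w(b))=1$ and $D_S\subseteq X$.

In the language of MSV, $X\cup S^*$ is a sufficient set, and $\mathcal E\cup\{S^*\}$ covers it.

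**Lemma 3.3.** *There is an open set $\Theta_0$ of full measure on which the following hold.*

*(a) $S^*$ and $w(b)$ are unique.*

*(b) $S^*$, the rivals, the binding constraints of (1), $\mathcal E$, $X$ and $\mathcal T$ are locally constant. There is a $C^1$ choice $y(b)$ of optimal solution with support $\mathcal E$. Each $\mu^S$ is $C^1$, with a Jacobian of locally constant rank.*

*(c) If $\lambda$ is interior and equals $b$ off $U$, then $S^*$ is its unique optimum and $L(\lambda)\le L(b)$. Equality holds if $\lambda\in\Theta_0$ has the same set $U$, and in particular if $\lambda$ is close to $b$.*

*(d) There are $\nu_S\ge0$ for $S\in\mathcal T$, with sum $L(b)$, and $r_S\ge0$ such that, for every $z$,*
$$\sum_S\Delta^b_Sz_S=\sum_Sr_Sz_S+\sum_{S\in\mathcal T}\nu_S\,J(Wz;b,\mu^S(b)).\tag{3}$$
*Moreover $r_S=0$ on $\mathcal E$, and $r_S>0$ whenever $S$ meets $U$.*

## 4 The Second-Order Cover Problem

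### 4.1 What else must be certified?

Throughout, put
$$t:=\ln N,\qquad\tau:=\ln\ln N,\qquad\beta:=t-3\tau .$$
Three effects contribute at order $\tau$. We describe them informally before stating the program.

**How much evidence?** About $t$ observations give nearly the same evidence against $\mu^S(b)$ as against an instance in which $S$ wins by $1/t$. At that instance, a mistake costs about $N/t$, and Definition 3.1 permits regret of order $t^2$. An error probability of $t^3/N=e^{-\beta}$ is therefore affordable.

**How many instances share an alternative?** For $S\in\mathcal T$, define
$$\kappa_S(b):=|A|-\operatorname{rank}\nabla\mu^S(b).$$
The instances with the same hardest alternative form a manifold of dimension $\kappa_S$. About $t^{\kappa_S/2}$ of them are distinguishable, and they must share the affordable error probability. The map $\mu^S$ takes values in a hyperplane and copies the coordinates off $D_S$, so $1\le\kappa_S\le|D_S|$.

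**Is the cover cheapest?** Define
$$\mathcal B(b):=\{\lambda\text{ interior}:\ \lambda=b\text{ off }U,\ \ L(\lambda)<L(b)\}.$$
Under such a $\lambda$, the plan for $b$ generates exactly the feedback expected under $b$, yet it wastes regret of order $t$. This is the situation of the suboptimal feedback-consistent covers of MSV. It must be ruled out with error probability about $1/t=e^{-\tau}$.

**Definition 4.1.** *For $b\in\Theta_0$, the Second-order Cover Problem is*
$$\begin{aligned}
H(b):=\inf\quad&\sum_{S\ne S^*}\Delta^b_Sz_S&&&&\text{(4a)}\\
\text{s.t.}\quad&J(Wz;b,\mu^S(b))\ge\kappa_S(b)/2,&&S\in\mathcal T,&&\text{(4b)}\\
&J(Wz;b,\lambda)\ge1,&&\lambda\in\mathcal B(b),&&\text{(4c)}\\
&z_S\ge0,&&S\notin\mathcal E.&&\text{(4d)}
\end{aligned}$$

The intended number of implementations of $S$ is $\beta y_S+\tau z_S$. This is why $z_S$ may be negative on $\mathcal E$.

**Lemma 4.2.** *For $b\in\Theta_0$, the set $\mathcal B(b)$ is open in the slice $\{\lambda:\lambda=b\text{ off }U\}$. We have $L(b)/2\le H(b)<\infty$, and the first inequality is strict if $\mathcal B(b)\neq\emptyset$. Almost every $b$ is regular, in the following sense: $H$ is continuous at $b$, and if $b^k\to b$, $\lambda^k\in\mathcal B(b^k)$ and $\lambda^k\to\lambda$, then $\lambda$ is in the closure of $\mathcal B(b)$.*

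### 4.2 A second-order optimal policy

The policy holds a finite list of *charts*. A chart consists of:

- a regular center $b^\circ$;
- a nearly optimal solution $z$ of (4) at $b^\circ$;
- a small radius $\rho$, and positive constants $K$ and $\alpha_0$.

Appendix B specifies these. Once a chart is selected, $S^*$, $\mathcal E$, $X$ and $U$ refer to its center.

For a vector $x$, let $\bar x$ be $x$ with its coordinates in $U$ replaced by those of $b^\circ$. Let $m$ be the current vector of sample means. The *deficit* of $S\in\mathcal E$ is
$$d_S:=\beta\,y_S(\bar m)+\tau z_S-T(S).$$

**Algorithm 1** (Audited cover policy). Make at most $\lceil\tau^2\rceil$ attempts, each with fresh data.

1. *Pilot.* Implement every solution $\lceil\sqrt\tau\rceil$ times. Select the first chart with $\|m-b^\circ\|\le\rho/2$, and abort if there is none. Reset all counts and means.
2. *Audit.* Implement each $S\in\mathcal E\cup\{S^*\}$ exactly $\lceil K\tau\rceil$ times, and each other $S$ exactly $\lceil z_S\tau\rceil$ times. Abort if $\|m-b^\circ\|>\rho$.
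3. *Warm-up.* Implement $S^*$ another $\lceil t^4\rceil$ times, and each $S\in\mathcal E$ another $\lceil\alpha_0t\rceil$ times.
4. *Top-up.* While $\|m-b^\circ\|\le3\rho$ and some deficit is positive, implement a solution with the largest deficit.
5. *Commitment.* If $\|m-b^\circ\|\le3\rho$ and all deficits are at least $-\tau^3$, implement $S^*$ until the horizon. Otherwise abort.

If every attempt aborts, run UCB1 in the remaining periods.

We measure performance by
$$h^\pi(b):=\limsup_{N\to\infty}\frac{R^\pi(b,N)-L(b)\ln N}{\ln\ln N}.$$

**Theorem 4.3.** *There is a uniformly logarithmic policy $\pi$ with $h^\pi(b)\le H(b)-3L(b)$ for almost every $b$. It is Algorithm 1 with a list of charts that is refined slowly as $N$ grows.*

### 4.3 Performance comparisons

**Corollary 4.4.** *If $\mathcal S$ is the family of bases of a matroid, then $\mathcal B(b)=\emptyset$ and $H(b)=L(b)/2$ on $\Theta_0$.*

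Together with Theorem 4.6(a) below, this gives the optimal coefficient for the classical Bernoulli bandit. If $b^*$ is the smallest mean cost, the two leading terms of the optimal regret are
$$\sum_{a:\,b_a>b^*}\frac{b_a-b^*}{I_a(b_a,b^*)}\Big(\ln N-\frac52\ln\ln N\Big).$$
Outside matroids, the correction can have the opposite sign.

**Example 4.5.** Let $\mathcal S=\{\{e\},\{f\},\{g\},\{f,g,q\}\}$. Elements $e,f,g$ have range $[0,1]$. The element $q$, a possible rebate on the bundle, has range $[-0.6,0.4]$. Take $b\in\Theta_0$ with $(b_e,b_f,b_g)$ close to $(0.5,0.75,0.75)$ and $b_q>-b_e$.

In terms of $w=Wy$, the objective of (1) is
$$(b_f-b_e)w_f+(b_g-b_e)w_g+(b_q+b_e)w_q .$$
The singletons require $w_a\ge1/I_a(b_a,b_e)$ for $a=f,g$. These rates also satisfy the bundle's constraint with $w_q=0$, because
$$2I_f(0.75,0.55)/I_f(0.75,0.5)>1.3 .$$
Hence $U=\{q\}$. The bundle offers cheaper exploration exactly when the mean of $q$ is below $-b_e$, and therefore
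$$H(b)-3L(b)=-\frac52L(b)+\frac{b_q+b_e}{I_q(b_q,-b_e)} .$$
As $b_q\downarrow-b_e$, this tends to infinity while $L(b)$ stays fixed.

### 4.4 A limit on achievable performance

Call $\pi$ *efficient* if $h^\pi(b)<\infty$ for almost every $b$. Any policy that matches Theorem 4.3 is efficient.

**Theorem 4.6.** *Let $\pi$ be uniformly logarithmic.*

*(a) For almost every $b$, $h^\pi(b)\ge-\frac52L(b)$.*

*(b) If $\pi$ is efficient, then $h^\pi(b)\ge H(b)-3L(b)$ for almost every $b$. Moreover, for each $\varepsilon>0$,*
$$\operatorname{vol}\{b:\ R^\pi(b,N)\le L(b)\beta+(H(b)-\varepsilon)\tau\}\to0 .$$
*For almost every $b$, $\sum_{a\in U}\mathbb E_bT_a$ is $O(\tau)$, and it is of exact order $\tau$ if $\mathcal B(b)\ne\emptyset$.*

*(c) If $\pi$ is horizon-free, both lower bounds on $h^\pi(b)$ increase by $L(b)$.*

## 5 Final Remarks and Extensions

The number 3 comes from Definition 3.1, whereas $H$ does not depend on it. If the uniform guarantee is relaxed to $C(\ln N)^p/\Delta^b_{\min}$ with $p\ge1$, both proofs apply with $\beta=t-(p+2)\tau$. The optimal coefficient then becomes $H-(p+2)L$. In particular, when $L>0$, pointwise consistency alone admits no best second-order coefficient.

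Our results do not cover the null set of exceptional instances, or nonparametric cost distributions. We also do not prove that the horizon-free bound in Theorem 4.6(c) is attained.

## A Omitted Proofs

Positive constants $c,C$ may change from line to line, and $N$ is taken large. The successive observations of an element form an i.i.d. sequence. For that sequence, the maximal form of Hoeffding's inequality gives
$$\mathbb P_b\{\exists k\ge k_0:\ \text{the mean of the first $k$ observations differs from $b_a$ by more than }x\}\le2e^{-2k_0x^2/(u_a-l_a)^2}.\tag{A-1}$$
The log-likelihood ratio of $b$ against $\lambda$ is
$$\Lambda(b,\lambda)=\sum_aT_a\,[I_a(m_a,\lambda_a)-I_a(m_a,b_a)].\tag{A-2}$$
For interior $b,\lambda$ and any event $E$ determined by the history,
$$\mathbb P_b\{E,\ \Lambda(b,\lambda)\le x\}\le e^x\,\mathbb P_\lambda\{E\}.\tag{A-3}$$
In particular, $\mathbb E_b\Lambda(b,\lambda)^-\le1$. If $\lambda=b$ on $S^*$, then $\Lambda(b,\lambda)-J(T;b,\lambda)$ is a martingale under $b$, with bounded increments.

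### A.1 Appendix for Section 3

*Proof of Lemma 3.2.* Direct differentiation gives $\partial_2^2I_a\ge(u_a-l_a)^{-2}$. As $\eta$ increases from $0$ to $\infty$, the solution $\mu_a$ of $-w_a\partial_2I_a(b_a,\mu_a)=\eta$ decreases from $b_a$ to $l_a$, with nonzero derivative.

Since $G_S>0$ and $S$ is a rival,
$$b(D^+)+l(D_S\setminus D^+)>b(S^*\setminus S)>l(D_S).\tag{A-4}$$
This gives existence, uniqueness and smoothness. Strong convexity gives (2).

Multiplying (2) by $w_a$ and summing, we obtain for $\lambda\in\mathcal A_S$
$$J(w;b,\lambda)\ge\sum_{a\in D^+}w_aI_a(b_a,\mu_a)+\eta\sum_{a\in D_S\setminus D^+}(\lambda_a-l_a).\tag{A-5}$$
As $\mu$ is a limit of points of $\mathcal A_S$, the formula for $G_S$ follows. □

*Proof of Lemma 3.3.*

**Step 1 (Multipliers).** Let $b$ be interior with a unique optimum. Each $G_S$ is concave, upper semicontinuous and nondecreasing in $w$, and large $y$ are strictly feasible. So (1) has an optimal solution and Lagrange multipliers $\nu\ge0$. Every optimal $y$ minimizes
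$$\sum_S\Delta_S^by_S-\sum_S\nu_SG_S(b,Wy)$$
over $y\ge0$, and it has $G_S=1$ whenever $\nu_S>0$.

Fix an optimal $y$, put $w=Wy$, and let $\nu_S>0$. Suppose $w_a=0$ for some $a\in D_S$. By (A-5), raising $y_S$ by $\delta$ raises $G_S$ by at least
$$\inf_x\,[\eta(x-l_a)+\delta I_a(b_a,x)].$$
The ratio of this quantity to $\delta$ tends to infinity as $\delta\to0$, because $I_a(b_a,x)\to\infty$ as $x\downarrow l_a$. This contradicts minimality.

Hence $w>0$ on $D_S$. The infimum defining $G_S$ then has a unique minimizer $\mu$, and $G_S$ has gradient $(I_a(b_a,\mu_a))_a$ at $w$. The first-order conditions give (3), with $r\ge0$ vanishing on the support of $y$. Taking $z=y$ gives $\sum_S\nu_S=L(b)$.

**Step 2 (Uniqueness).** Suppose the coordinates of $b$ are linearly independent over $\mathbb Q$. This holds almost everywhere and makes $S^*$ unique. Let $y,y'$ be optimal, and apply Step 1 to their midpoint.

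Let $\nu_S>0$, with minimizer $\mu$ at the midpoint. Both $J(Wy;b,\mu)$ and $J(Wy';b,\mu)$ are at least one, and their average is one. So $\mu$ is the minimizer for both. By Lemma 3.2, $Wy$ and $Wy'$ are proportional on $D_S$, and hence equal there.

Thus $y-y'$ lies in the following rational subspace: vectors $z$ supported on the support of the midpoint, with $Wz=0$ on $D_S$ whenever $\nu_S>0$. For such $z$, (3) says that $b$ is orthogonal to $\sum_Sz_S(1_S-1_{S^*})$. This vector therefore vanishes for rational $z$, and so for all $z$ in the subspace. Hence $Wy=Wy'$.

**Step 3 (Regularity).** All objects in (a) and (b) have first-order definitions over the real field with exponentiation, which is o-minimal (Wilkie 1996). We use three facts about such structures (van den Dries 1998):

- a definable null set has null closure;
- a definable family of nonempty sets has a definable selection;
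- a definable map is $C^1$ off a closed null set.

Select an optimal $y(b)$ of maximal support, and remove finitely many closed null sets. Since a continuous map with finitely many values is locally constant, this gives $\Theta_0$ with properties (a) and (b).

**Step 4 (Unexplored elements).** Let $\lambda$ be as in (c). Under $\lambda$, every rival is worse than $S^*$ by (A-4). A non-rival with $D_S\neq\emptyset$ is worse because $\lambda(D_S)>l(D_S)$. The remaining solutions have unchanged gaps.

The constraint values and the cost of $y(b)$ do not involve the coordinates in $U$. So $L(\lambda)\le L(b)$. If $\lambda\in\Theta_0$ has the same $U$, symmetry gives equality, and then $w(\lambda)=w(b)$. This proves (c).

For (d), lower all coordinates of $b$ in $U$ by a small $\delta>0$ and take the multipliers at the resulting point. They satisfy (3) at $b$ once each $r_S$ is increased by $\delta|S\cap U|$. □

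### A.2 Appendix for Section 4

#### A.2.1 Properties of the second-order problem

*Proof of Lemma 4.2.* For fixed $w$, a positive value of $G_S(\cdot,w)$ varies continuously, by Lemma 3.2. So if $y$ is feasible at $\lambda$, then $(1+\delta)y$ is feasible nearby. Thus $L$ is upper semicontinuous on the slice, and $\mathcal B(b)$ is open in it.

By Lemma 3.3(c), $\mathcal B(b)$ is bounded away from $b$. A large multiple of the all-ones vector is therefore feasible in (4), and $H(b)<\infty$.

Identity (3) and $\kappa_S\ge1$ give $H\ge L/2$. Any $\lambda\in\mathcal B(b)$ imposes a positive lower bound on the weight of solutions that meet $U$. These have $r_S>0$, so the inequality is then strict.

Finally, $H$ is definable. So is $b\mapsto\min\{1,\operatorname{dist}(q,\mathcal B(b))\}$ for each rational vector $q$. These countably many functions are simultaneously continuous almost everywhere. At such a point, taking $q$ arbitrarily close to $\lambda$ proves the statement about limits. □

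*Proof of Corollary 4.4.* For $a\notin S^*$, let $\theta_a$ be the largest $b_{a'}$ over $a'\in S^*$ such that $S^*-a'+a$ is a base. For any base $S$ there is a bijection $\sigma:D_S\to S^*\setminus S$ such that every $S^*-\sigma(a)+a$ is a base (Brualdi 1969). Hence $b(S^*\setminus S)\le\theta(D_S)$.

It follows that $\Delta^b_S\ge\sum_{a\in D_S}(b_a-\theta_a)$. It also follows that each $\lambda\in\mathcal A_S$ has $l_a<\lambda_a\le\theta_a$ for some $a\in D_S$.

For each $a$ with $l_a<\theta_a$, give weight $1/I_a(b_a,\theta_a)$ to its best single exchange. This plan is feasible by the second observation. These rates are forced by the constraints of the single exchanges, so the plan is optimal by the first observation. Therefore
$$L(b)=\sum_{a:\,l_a<\theta_a}\frac{b_a-\theta_a}{I_a(b_a,\theta_a)} .$$
The formula does not involve coordinates in $U$, so $\mathcal B(b)=\emptyset$.

If $S\in\mathcal T$, then $\mu^S$ moves every coordinate of $D_S$, and one of them alone contributes at least one to $G_S$. So $|D_S|=1$ and $\kappa_S=1$. Thus $y(b)/2$ is feasible in (4), and Lemma 4.2 gives $H=L/2$. □

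#### A.2.2 A limit on achievable performance

*Proof of Theorem 4.6.* Let $\Theta_\pi:=\{b\in\Theta_0:h^\pi(b)<\infty\}$. Only these instances need to be considered. Write $\zeta^b:=\sum_S\Delta^b_ST(S)$. Constants may depend on the instances under discussion.

**Step 1 (Evidence against one alternative).** Let $b\in\Theta_\pi$, let $S$ be a rival, and let $\mu\in\mathcal A_S$. Put $\mu':=\mu-1_{D_S}/t$. Under $\mu'$, the gap of $S^*$ is at least $1/t$. Every difference of solution costs is affine in $1/t$, so $\Delta^{\mu'}_{\min}\ge c/t$.

Let $E:=\{T(S^*)\ge N/2\}$. Definition 3.1 and Markov's inequality give
$$\mathbb P_{\mu'}\{E\}\le Ct^3/N=Ce^{-\beta},\qquad\mathbb P_b\{E^c\}\le Ct/N.\tag{A-6}$$
By (A-3), $\mathbb P_b\{E,\ \Lambda(b,\mu')\le\beta-x\}\le Ce^{-x}$. The event $E^c$ contributes at most $\beta\,\mathbb P_b\{E^c\}+1$ to $\mathbb E_b(\beta-\Lambda(b,\mu'))^+$. Also,
$$\mathbb E_b|\Lambda(b,\mu)-\Lambda(b,\mu')|\le\frac Ct\sum_{a\in D_S}\mathbb E_bT_a=O(1).\tag{A-7}$$
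Together these give
$$\mathbb E_b(\beta-\Lambda(b,\mu))^+=O(1).\tag{A-8}$$

**Step 2 (The policy follows the first-order plan).** Define
$$V:=\sum_Sr_ST(S)+\sum_{S\in\mathcal T}\nu_S\big(\Lambda(b,\mu^S(b))-\beta\big).$$
By (3), $\mathbb E_bV=R^\pi(b,N)-L(b)\beta\le C\tau$. By (A-8), the negative part of the second sum has bounded mean. Hence
$$\mathbb E_bV^+=O(\tau),\qquad\sum_{a\in U}\mathbb E_bT_a=O(\tau).\tag{A-9}$$

Fix $\mu$ as in Step 1 and $\delta>0$. We have $T_a\le\zeta^b/\Delta^b_{\min}$ for $a\notin S^*$. Hoeffding's inequality, summed over sample sizes, then shows that
$$|\Lambda(b,\mu)-J(T;b,\mu)|\le\delta(\zeta^b+t)$$
except with probability $O(e^{-ct})$.

The variable $V$ differs from $\zeta^b-L(b)\beta$ by a fixed linear combination of such errors. Markov's inequality, applied to (A-9) and (A-8), gives for every $\varepsilon>0$
$$\mathbb P_b\{\zeta^b>(L(b)+\varepsilon)t\}=O(\tau/t),\qquad\mathbb P_b\{J(T;b,\mu)<(1-\varepsilon)t\}\to0.\tag{A-10}$$

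Fix a neighborhood of the optimal set of (1). By compactness, there are $\varepsilon>0$ and finitely many $\mu$ such that the neighborhood contains every $y\ge0$ with cost at most $L(b)+\varepsilon$ and with $J(Wy;b,\mu)\ge1-\varepsilon$ for these $\mu$. So the vector $(T(S)/t)_{S\ne S^*}$ approaches the optimal set in probability.

In particular, $T_a/t\to w_a(b)>0$ in probability for $a\in X$. By (A-1),
$$\mathbb P_b\{\|m-b\|_X\le\tau/\sqrt t\}\to1.\tag{A-11}$$

**Step 3 (Instances sharing an alternative).** Work near a point of $\Theta_0$. Fix $S\in\mathcal T$, and write $\kappa=\kappa_S$ and $D=D_S$. The constant rank theorem gives bi-Lipschitz local coordinates $b=\phi(x,x')$ on a box, with $x\in\mathbb R^\kappa$, in which $\mu^S$ depends only on $x'$.

Fix $x'$, and with it $\mu=\mu^S(b)$ and $\mu'$. As $x$ varies, only the coordinates of $b$ in $D$ vary. For small $\varepsilon>0$, put
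$$q_N(b):=\mathbb P_b\big\{E,\ \ \|m-b\|_D\le\tau/\sqrt t,\ \ \Lambda(b,\mu')\le\beta+(\kappa/2-\varepsilon)\tau\big\}.$$
For any history, the set of $x$ that satisfy the middle condition has volume at most $C(\tau/\sqrt t)^\kappa$. Thus (A-3), Fubini's theorem and (A-6) give
$$\int q_N(\phi(x,x'))\,dx\le Ce^{\beta}\,t^{\kappa/2-\varepsilon}\,(\tau/\sqrt t)^\kappa\,\mathbb P_{\mu'}\{E\}\le C\tau^\kappa t^{-\varepsilon}\to0.\tag{A-12}$$
Bounded convergence in $x'$ shows that $q_N\to0$ in measure.

Countably many coordinate boxes cover $\Theta_0$. Therefore every sequence of horizons has a subsequence along which $q_N\to0$ almost everywhere, simultaneously for all $S\in\mathcal T$ and all rational $\varepsilon$.

Along this subsequence, (A-6), (A-7) and (A-11) show that $\Lambda(b,\mu^S(b))\ge\beta+(\kappa_S/2-2\varepsilon)\tau$ with probability tending to one. Combining this with (A-8), we obtain for almost every $b\in\Theta_\pi$
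$$\liminf\frac{J(\mathbb E_bT;b,\mu^S(b))-\beta}{\tau}\ge\frac{\kappa_S}2,\qquad S\in\mathcal T.\tag{A-13}$$
Identity (3) and $\kappa_S\ge1$ now prove (a).

**Step 4 (Evidence against cheaper covers).** Suppose $\pi$ is efficient. By Fubini's theorem and the openness in Lemma 4.2, the set $\Theta_\pi\cap\mathcal B(b)$ is dense in $\mathcal B(b)$ for almost every $b$. Fix $\lambda$ in this set.

Every optimal plan for $b$ costs $L(b)$ under $\lambda$ as well. By Step 2, the event
$$E':=\{\zeta^\lambda>(L(b)+L(\lambda))\,t/2\}$$
has $\mathbb P_b\{E'\}\to1$. By (A-10) applied at $\lambda$, it has $\mathbb P_\lambda\{E'\}=O(\tau/t)$.

Then (A-3) gives $\mathbb P_b\{\Lambda(b,\lambda)\le(1-\varepsilon)\tau\}\to0$ for every $\varepsilon>0$. Since $\mathbb E_b\Lambda(b,\lambda)^-\le1$,
$$\liminf_{N\to\infty}J(\mathbb E_bT;b,\lambda)/\tau\ge1.\tag{A-14}$$
With (A-9), this proves the last sentence of (b).

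**Step 5 (Passing to the program).** Along the subsequence of Step 3, put
$$z^N_S:=\frac{\mathbb E_bT(S)-\beta y_S(b)}{\tau}.$$
This vector satisfies (4d), and its cost is $(R^\pi(b,N)-L(b)\beta)/\tau$.

By (A-9), $Wz^N$ is bounded on $U$. Pass to a further subsequence that realizes the lower limit of the cost and along which $Wz^N$ converges on $U$. By (A-14), density and continuity, the limit satisfies (4c) for every $\lambda\in\mathcal B(b)$.

Together with (A-13), this shows that $z^N+\delta\mathbf 1$ is eventually feasible in (4), for each $\delta>0$. So the lower limit of the cost is at least $H(b)$, for almost every $b$. The original sequence of horizons was arbitrary, so the statement about volume follows as well. This proves (b).

**Step 6 (Unknown horizon).** Let $\pi$ be horizon-free. Consider the horizons $N=2^j$ with $k<j\le2k$. In Step 3, take $\mu':=\mu-1_D/k$. Replace $E$ by the event $E_j$ that $S^*$ is implemented in at least half of the periods in $(2^{j-1},2^j]$. As before, $\mathbb P_b\{E_j\}\to1$ and (A-7) holds.

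These blocks of periods are disjoint, so
$$\sum_{k<j\le2k}2^j\,\mathbb P_{\mu'}\{E_j\}\le4k\,R^\pi(\mu',4^k)\le Ck^3 .$$
Raise the threshold in $q_N$ by $\tau$. The computation in (A-12), averaged over these $j$, then gives $O((\ln k)^\kappa k^{-\varepsilon})$.

By bounded convergence and a diagonal choice, there is a sequence of horizons along which the modified $q_N$ tend to zero almost everywhere, for all $S$ and all rational $\varepsilon$. Along it, (A-13) holds with $\kappa_S/2+1$. Identity (3), and Step 5 applied to $z^N-y(b)$, prove (c). □

## B Proof of Theorem 4.3

### B.1 Choice of charts

Fix $\varepsilon>0$ and a regular $b^\circ$. Add a small multiple of $\mathbf 1$ to a nearly optimal solution of (4). This gives a vector $z$ and a number $\gamma>0$ such that:

- $z$ has cost at most $H(b^\circ)+\varepsilon$;
- $z_S>0$ off $\mathcal E$, so that $v:=Wz$ is positive on $U$;
- (4b) and (4c) hold with slack $3\gamma$.

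Choose positive $\alpha_0,\alpha_1,\Gamma$ such that, near $b^\circ$, the map $y$ is $\Gamma$-Lipschitz and $3\alpha_0\le y_S\le\alpha_1$ on $\mathcal E$. Put $\alpha:=\alpha_0/\alpha_1$.

Let $O$ be the closed ball of radius $4\rho$ about $b^\circ$. Take $\rho$ small enough that the following hold.

**(C1)** We have $O\subset\Theta_0$. The discrete objects of Lemma 3.3(b) are constant on $O$, and the bounds on $y$ hold there. For each $S\in\mathcal T$, the constant rank theorem for $\mu^S$ applies on $O$, with bi-Lipschitz changes of coordinates.

**(C2)** For $x\in O$ and $S\in\mathcal T$, we have $J(v;x,\mu^S(x))\ge\kappa_S/2+2\gamma$. Also,
$$\sum_S\Delta^x_Sz_S\le H(x)+2\varepsilon,\qquad\sum_{S\in\mathcal E}\Delta^x_S\max_Oy_S\le L(x)+1.$$

**(C3)** If $x\in O$ and $\lambda\in\mathcal B(x)$, then
$$\sum_{a\in U}v_a\min_{|\xi-b^\circ_a|\le\rho}I_a(\xi,\lambda_a)\ge1.$$

**(C4)** The number $\delta:=2\rho\Gamma/\alpha_0$ satisfies $2\delta|\mathcal E|\le\alpha$.

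Only (C3) needs justification. If it failed for arbitrarily small $\rho$, regularity would give a point $\lambda$ in the closure of $\mathcal B(b^\circ)$ with $J(v;b^\circ,\lambda)\le1$. This point is interior, because $v>0$ on $U$. Continuity then contradicts the slack in (4c).

Finally, choose $K$ with $2K\rho^2\ge10\max_a(u_a-l_a)^2$. The *core* of the chart is the open ball of radius $\rho/4$ about $b^\circ$.

### B.2 Auxiliary results

Consider one attempt after its chart has been selected. Let $\Omega_1$ be the event that it passes the audit, and $\Omega$ the event that it commits. Counts and means refer to the moment of commitment or abortion.

The audit observes every element, so a mean vector $b$ on the boundary of $\Theta$ never passes it. Assume that $b$ is interior. Call $b$ *near* if $\|b-b^\circ\|_{X\cup S^*}\le2\rho$. In that case $\bar b\in O$, and Lemma 3.3(c) shows that $S^*$ is optimal for $b$ and that $L(b)\le L(\bar b)$.

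Constants in the next two lemmas depend on the chart, but not on $b$.

**Lemma B.1.**

*(a) If $b$ is not near, then $\mathbb P_b\{\Omega_1\}\le2t^{-10}$.*

*(b) If $b$ is near and $L(b)<L(\bar b)$, then $\mathbb P_b\{\Omega_1\}\le1/t$.*

*(c) If $b$ is near, then $\mathbb P_b\{\Omega_1\setminus\Omega\}=O(t^{-10})$ and $\mathbb E_b\big[1_\Omega\sum_{S\in\mathcal E}|d_S|\big]=O(\ln\tau)$.*

*Proof.* Part (a) follows from (A-1) and the choice of $K$.

In (b) we have $b\in\mathcal B(\bar b)$. The audit observes each $a\in U$ a deterministic number of times, at least $v_a\tau$. Chernoff's bound, independence and (C3) give the claim.

For (c), note first that by (A-1), outside an event of probability $O(t^{-10})$, we have $\|m-b\|_{X\cup S^*}\le\rho$ from the end of the audit onward. Assume this, and assume $\Omega_1$. Then $\|m-b^\circ\|\le3\rho$ throughout, and the top-up lasts $O(t)$ periods. If $\mathcal E=\emptyset$, we are done.

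*Fluctuations of the targets.* From a stopping time on, consider the next $M$ observations of each element of $X\cup S^*$. Let $Y\ge0$ be the maximum, over these elements and over blocks of consecutive observations, of the absolute centered sum minus $\rho$ times the block length. Hoeffding's inequality gives
$$\mathbb P_b\{Y>x\}\le CM^2e^{-cx}.\tag{B-1}$$

After the warm-up, each of these elements has at least $\alpha_0t$ observations. Between two instants that are $n$ periods apart and covered by these $M$ observations, its sample mean moves by at most $(Y+2\rho n)/(\alpha_0t)$. So each target $\beta y_S(\bar m)$ moves by at most $\delta n+Y'$, where $Y':=\Gamma Y/\alpha_0$.

*A deterministic bound.* Fix a level $h\ge0$ and an instant at which $q:=\max_S(d_S-h)>0$. Suppose it takes $n$ more periods until all deficits are at most $h$.

Each solution is implemented at most $q+\delta n+Y'+1$ times in those periods. By (C4),
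$$n\le2|\mathcal E|(q+Y'+1),\qquad\delta n\le\alpha(q+Y'+1).$$
Suppose a solution has $d_S-h\ge\alpha q$ at that instant and is implemented at most once from then on. It ends with
$$d_S-h\ge\alpha q-1-\delta n-Y'\ge-2(Y'+1).$$

Now consider a phase that starts with $\min_S(d_S-h)\ge\alpha\max_S(d_S-h)>0$. For each $S$, apply the last bound at the final instant of the phase at which $S$ is chosen, or at the start if it is never chosen. The phase therefore ends with every deficit in $[h-2(Y'+1),\,h]$.

*Two phases.* From the start of the top-up, take $M=\lceil t^2\rceil$. By (B-1), $Y\le\tau^2$ except with probability $O(t^{-10})$. Assume this as well.

Initially $d_S-\tau^3\in[\alpha_0t,\alpha_1t]$ for all $S\in\mathcal E$. The phase with $h=\tau^3$ thus ends with all deficits in $[\tau^3-C\tau^2,\tau^3]$. The following phase, with $h=0$, lasts $O(\tau^3)$ periods and ends with all deficits in $[-C\tau^2,0]$. So the attempt commits.

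For the second phase we may also use the variable $Y$ defined from its own start, with $M=\lceil\tau^4\rceil$. By (B-1), its mean is $O(\ln\tau)$. This proves the bound on the deficits, since the excluded events contribute only $O(\tau^3t^{-10})$. □

**Lemma B.2.** *If $S^*$ has gap $\Delta>0$ under $b$, then $\mathbb P_b\{\Omega\}\le Ct^{-\gamma}e^{-\beta-ct\Delta}$.*

*Proof.* By (A-1), the probability of committing with $\|m-b\|_{S^*}>1/t$ is $O(e^{-ct^2})$. This is within the claimed bound, because gaps are bounded. So assume $\Omega$ and $\|m-b\|_{S^*}\le1/t$.

Let $S$ be optimal for $b$, and write $D=D_S$. Then $l(D)\le b(D)<b(S^*\setminus S)$ and $\|b-b^\circ\|_{S^*}\le4\rho$. By (C1), $S$ is a rival throughout $O$.

Let $(\mu,\eta)$ be given by Lemma 3.2 at $(\bar m,w(\bar m))$, so that $\mu=\mu^S(\bar m)$. By compactness, $c\le\eta\le C$.

**Step 1 (Evidence at commitment).** We have
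$$\sum_{a\in D\cap X}(\mu_a-b_a)\ge\Delta-\frac{|A|}t+\sum_{a\in D\cap U}(b_a-l_a).$$
The commitment rule ensures that $0\le T_a-\beta w_a(\bar m)-\tau v_a\le C\tau^3$ for all $a\notin S^*$.

For $a\in D\cap U$,
$$\beta\eta(b_a-l_a)+T_aI_a(m_a,b_a)\ge c\tau^2 .$$
Indeed, the first term suffices if $b_a-l_a\ge t^{-1/2}$, and otherwise $I_a(m_a,b_a)\ge c\tau$.

Put $Q_D:=\sum_{a\in D}T_aI_a(m_a,b_a)$. Apply (2) at $\bar m$ with $x=b_a$, multiply by $T_a$, and sum over $D\cap X$. The errors of size $C\tau^3|\mu_a-b_a|$ are absorbed by the quadratic terms, at a cost of $O(1)$. This gives
$$\begin{aligned}Q_D\ge{}&\beta\,G_S(\bar m,w(\bar m))+\tau\sum_{a\in D\cap X}v_aI_a(m_a,\mu_a)+ct\Delta\\&+ct\sum_{a\in D\cap X}(\mu_a-b_a)^2+c\tau^2|D\cap U|-C.\end{aligned}\tag{B-2}$$

Define $Q_{D\cup X}$ in the same way. Each $a\in X\setminus D$ has $\mu_a=m_a$, so by Pinsker's inequality it adds at least $ct(\mu_a-b_a)^2$.

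If $S\notin\mathcal T$, then either $G_S\ge1+c$ on $O$ or $D$ meets $U$. Using (B-2) and (C2), we conclude that one of the following events occurs.

(i) $Q_{D\cup X}\ge\beta+ct\Delta+c\tau^2$.

(ii) $S\in\mathcal T$, $\ \|\mu^S(\bar m)-\bar b\|\le\tau/\sqrt t$, and $Q_D\ge\beta+ct\Delta+(\kappa_S/2+2\gamma)\tau-C$.

**Step 2 (Counting).** Take any fixed mean vector and any fixed set of elements. Under $b$, the corresponding likelihood ratio against $b$ has mean at most one at the end of the attempt. So it exceeds $e^x$ with probability at most $e^{-x}$.

By (A-2), $Q_{D\cup X}$ is the log-likelihood ratio of $m$ against $b$ on $D\cup X$. On these elements, $m$ takes at most $t^C$ values. Hence event (i) has probability at most $t^Ce^{-\beta-ct\Delta-c\tau^2}$.

For (ii), consider the set
$$\{x\in O:\ \|\mu^S(x)-\bar b\|\le\tau/\sqrt t\}.$$
In the coordinates of the constant rank theorem, $\kappa_S$ of its coordinates are bounded, and the others vary by $O(\tau/\sqrt t)$. It therefore has a $t^{-1/2}$-net with at most $Ct^{\kappa_S/2}\tau^{|A|}$ points.

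If $x$ is a net point within $t^{-1/2}$ of $\bar m$, its log-likelihood ratio against $b$ on $D$ is
$$Q_D-\sum_{a\in D}T_aI_a(m_a,x_a)\ge Q_D-C .$$
A union bound shows that event (ii) has probability at most $C\tau^{|A|}t^{-2\gamma}e^{-\beta-ct\Delta}$. Adding the two bounds proves the lemma. □

**Lemma B.3.** *If $b$ is near, then*
$$\mathbb E_b\Big[1_{\Omega_1}\sum_S\Delta^b_ST(S)\Big]\le\mathbb P_b\{\Omega\}\Big(L(\bar b)\beta+\tau\sum_S\Delta^b_Sz_S\Big)+o(\tau).$$

*Proof.* Fix $S\in\mathcal T$. Put $D=D_S$, $\mu=\mu^S(\bar b)$ and $\Lambda=\Lambda(\bar b,\mu)$. Since $D\subseteq X$, the difference $\Lambda-J(T;\bar b,\mu)$ is a martingale under $b$. The event $\Omega_1$ is decided after $O(\tau)$ periods, so optional stopping gives
$$\mathbb E_b[1_{\Omega_1}J(T;\bar b,\mu)]=\mathbb E_b[1_{\Omega_1}\Lambda]+O(\sqrt\tau).$$
As $|\Lambda|=O(t)$, Lemma B.1(c) lets us replace $\Omega_1$ by $\Omega$ on the right.

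By (A-2), $\Lambda\le\sum_{a\in D}T_aI_a(m_a,\mu_a)$. On $\Omega$, for $a\in D$,
$$T_a=\beta w_a(\bar m)+\tau v_a+O\Big(1+\sum_{S'\in\mathcal E}|d_{S'}|\Big).$$

Expand $J(w(\bar m);\bar m,\cdot)$ in the coordinates of $D$ about $\mu^S(\bar m)$, where it equals one. By Lemma 3.2, the linear term is a bounded multiple of $m(S^*\setminus S)-b(S^*\setminus S)$. Since $\mu^S$ is Lipschitz,
$$\sum_{a\in D}w_a(\bar m)I_a(m_a,\mu_a)\le1+C\|m-b\|_{S^*}+C\|m-b\|_X^2 .$$
By (A-1), the last two terms have expectation $O(1/t)$ on $\Omega$. Likewise,
$$\sum_{a\in D}v_aI_a(m_a,\mu_a)=J(v;\bar b,\mu)+O(\|m-b\|_X).$$

Using Lemma B.1(c) for the deficits, we obtain
$$\mathbb E_b[1_{\Omega_1}J(T;\bar b,\mu)]\le\mathbb P_b\{\Omega\}\big(\beta+\tau J(v;\bar b,\mu)\big)+o(\tau).$$

Every $S\notin\mathcal E\cup\{S^*\}$ is implemented $\tau z_S+O(1)$ times, and $r$ vanishes on $\mathcal E$. Applying (3) at $\bar b$, both to the counts and to $z$, proves the lemma with the gaps of $\bar b$. The gaps of $b$ differ from these only outside $\mathcal E\cup\{S^*\}$. Replacing them changes both sides by the same amount, up to $O(1)$. □

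### B.3 Completion of the proof

Regular points have full measure. We can therefore choose finitely many charts whose cores cover all of $\Theta$ except a set of volume at most $\varepsilon$. Let $\pi_\varepsilon$ be Algorithm 1 with this list. For large $N$, all attempts fit within the horizon.

**Step 1 (Regret on the cores).** Fix $b$ in a core. Let $Z$ be the regret of one attempt, minus $L(b)\beta$ if the attempt commits. We charge a commitment for a full $N$ periods, so that attempts are i.i.d.

By Lemma B.2, the expected charge for commitment tends to zero, whichever chart is selected. The pilot costs $O(\sqrt\tau)$ and the audit $O(\tau)$. For the remaining stages there are three cases.

- If $b$ is not near, they contribute $O(t^4\cdot t^{-10})$, by Lemma B.1(a).
- If $b$ is near and $L(b)<L(\bar b)$, they contribute $O(t\cdot t^{-1})$, by Lemma B.1(b).
- Otherwise Lemma B.3 applies with $L(\bar b)=L(b)$.

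In every case, the conditional mean of $Z$ is at most $C\tau$.

With probability tending to one, the pilot selects a chart with $\|b-b^\circ\|\le3\rho/4$. For such a chart, $L(b)=L(\bar b)$ by Lemma 3.3(c), and $\mathbb P_b\{\Omega\}\to1$. Lemma B.3 and (C2) then give
$$\mathbb E_bZ\le(H(b)+2\varepsilon)\tau+o(\tau).$$

The expected number of attempts is $1+o(1)$, and UCB1 is reached with probability at most $2^{-\tau^2}$. By Wald's identity,
$$R^{\pi_\varepsilon}(b,N)\le L(b)\beta+(H(b)+2\varepsilon+o(1))\tau.\tag{B-3}$$

**Step 2 (The uniform guarantee).** Let $b\in\Theta$ have a positive gap. The following bounds are uniform in $b$.

- All pilots and audits together cost $O(\tau^3)$.
- By Lemma B.1, the warm-ups and top-ups of attempts that abort, or for whose chart $b$ is not near, cost $o(1)$ in expectation.
- A chart with $\|b-b^\circ\|>\rho$ is ever selected with probability $O(\tau^2e^{-c\sqrt\tau})=o(1)$. If $b$ is near for it, its warm-up and top-up cost $O(t)$. At most one attempt commits, so such commitments add $o(t)$.
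- If the committing attempt has $\|b-b^\circ\|\le\rho$, its warm-up and top-up cost at most $(L(b)+2)t$, by (C2).
- By Lemma B.2, commitments to a solution with gap $\Delta$ cost at most
$$C\tau^2\,t^{3-\gamma}\,\Delta e^{-ct\Delta}\le C\tau^2t^{1-\gamma}/\Delta .$$
- UCB1 satisfies Definition 3.1.

Both $L(b)\Delta^b_{\min}$ and $\Delta^b_{\min}$ are bounded. Hence, for all $N$ beyond a threshold that depends on the list of charts,
$$R^{\pi_\varepsilon}(b,N)\le C_0\ln N/\Delta^b_{\min},\tag{B-4}$$
where $C_0$ depends only on $\mathcal S$ and the ranges.

**Step 3 (A single policy).** Put $\varepsilon_k:=2^{-k}$. By (B-3) and (B-4), we can choose increasing thresholds $N_k$ with two properties. First, $\pi_{\varepsilon_k}$ satisfies (B-4) for all $N\ge N_k$. Second, outside a set of volume $2\varepsilon_k$, its regret is at most $L(b)\beta+(H(b)+3\varepsilon_k)\tau$ for all $N\ge N_k$.

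Use $\pi_{\varepsilon_k}$ when $N_k\le N<N_{k+1}$, and use UCB1 when $N<N_1$. This policy is uniformly logarithmic. By the Borel–Cantelli lemma, almost every $b$ lies in only finitely many of the exceptional sets. Since $\beta=t-3\tau$, every such $b$ has $h^\pi(b)\le H(b)-3L(b)$. □
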